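\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof and a Correction of the Oracle Theorem\\ for the Gaussian Rank Adaptive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GR-ALasso of Su, Tarr and Muller selects variables by applying the adaptive Lasso to a covariance matrix built from Gaussian rank correlations and $Q_n$ scales. We give a short, elementary proof of its selection consistency and asymptotic normality under the original assumptions. The proof shows that the estimator is, up to a negligible error, least squares on the true model with each coefficient multiplied by a ratio of scales. It uses no limit theorem for rank or order statistics and no epi-convergence. The covariance formula in the original theorem is false, already for one predictor, so that part cannot be proved as printed. We prove the theorem with the correct covariance, and show how the original formula can be repaired when the scales are known.
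\end{abstract}

\section{Introduction}

Suppose that $n$ observations follow the linear regression model
\begin{equation}
y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\ldots,n,
\label{model}
\end{equation}
where $x_i\in\mathbb R^p$ and the errors have variance $\sigma_\varepsilon^2$ and are independent of the predictors. Variable selection aims to recover the active set $\A=\{j:\beta_j\ne0\}$. When outliers occur in individual cells, most rows may contain one \cite{alqallaf}. For this setting, Su et al.\ \cite{su} propose the GR-ALasso, which combines the Gaussian rank (GR) correlation \cite{boudt}, the $Q_n$ scale estimator \cite{rc} and the adaptive Lasso \cite{zou}.

Their main result \cite[Theorem 2.1]{su} makes three claims for Gaussian data: selection is consistent, the active coefficients are asymptotically normal, and the limiting covariance is given by formula \eqref{printed} below. The first two claims are true and the third is false. We prove the first two under the same assumptions and find the correct covariance.

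The argument in \cite{su} imports the limit law of the GR correlation from Amengual et al.\ \cite{amengual}. Following Zou \cite{zou}, it then takes the limit of the rescaled objective function, passes to minimisers by epi-convergence \cite{geyer,kf}, and proves selection consistency separately.

We know of no other treatment of this theorem, but a shorter route can be assembled from the literature. For the correlations, Klaassen and Wellner \cite{kw} establish the efficiency of normal scores. Hoff et al.\ \cite[Theorem 3.1]{hnw} compare normal scores with the Gaussian data by conditioning on one column. Zhao \cite{zhao} combines this conditioning with the fixed length of the score vector to compare the GR and Pearson correlations at the sharp rate $(\log\log n)/n$. Both comparisons import their essential estimate on Gaussian order statistics, from de Wet and Venter \cite{dwv} and from Bobkov and Ledoux \cite{bl} respectively. For the penalty, one can construct a candidate on the true support and verify its optimality, as Wainwright \cite{wainwright} does for the Lasso, and Huang et al.\ \cite{huang} and Zhang et al.\ \cite{zjl} do for the adaptive Lasso.

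We borrow the conditioning, the fixed length and the candidate method, and simplify this route in three places.
\begin{itemize}
\item The imported theorems on order statistics are replaced by a few lines using the mean of a gamma variable and of its reciprocal. The starting inequality $\Phi(1-\Phi)\le C\phi$ is a standard device, see \cite{bl}. The resulting rate $(\log n)/n$ is weaker than Zhao's but is enough.
\item Both the scores and the data are normalised to unit length. The two correlation matrices are then compared directly, and neither is expanded around its limit. This reduces the problem to ordinary least squares.
\item Rotation invariance shows that each scale ratio is exactly independent of the least squares estimator. The limiting covariance is therefore a sum, with no cross term or information matrix to compute.
\end{itemize}
Beyond elementary probability, the proof of the theorem uses only the central limit theorem for independent, identically distributed vectors. Section~\ref{meth} defines the estimator and states the results. Section~\ref{counter} gives counterexamples to the original covariance. The proofs are in the appendix.

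\section{Variable selection based on Gaussian ranks}
\label{meth}

\subsection{Estimation of the covariance matrix}

Let $Z=(y,X)$ be the $n\times(p+1)$ data matrix, with columns $z^0=y,z^1,\ldots,z^p$. Write the covariance matrix of a row as $\Sigma=SRS$, where $R$ is the correlation matrix and $S=\operatorname{Diag}(\sigma_0,\ldots,\sigma_p)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\|\cdot\|$ be the Euclidean norm.

The score vector $\tilde z^j$ is obtained from $z^j$ by replacing its $i$-th smallest entry with
\[
a_i=\Phi^{-1}\Big(\frac{i}{n+1}\Big),\qquad i=1,\ldots,n.
\]
The GR correlation matrix $\hat R$ is the Pearson correlation matrix of $\tilde z^0,\ldots,\tilde z^p$.

For $\xi\in\mathbb R^n$, let $Q_n(\xi)$ be the $K$-th smallest of the distances $|\xi_i-\xi_l|$, $i<l$, divided by $q=\sqrt2\,\Phi^{-1}(5/8)$, where $K=\binom{\lfloor n/2\rfloor+1}{2}$. A finite-sample correction factor $1+O(1/n)$ would change nothing below. For a standard normal sample,
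\begin{equation}
Q_n(\xi)=1+\frac1n\sum_{i=1}^n\psi(\xi_i)+o_p(n^{-1/2}),\qquad
\psi(t)=\frac{\sqrt2\,\{1/4-\Phi(t+q)+\Phi(t-q)\}}{q\,\phi(q/\sqrt2)},
\label{qn}
\end{equation}
where $\psi$ is bounded and $E\psi(\xi_1)=0$. This expansion is known \cite{rc,ll}, and Appendix A3 includes a proof. Finally, put $\hat\sigma_j=Q_n(z^j)$, $\hat S=\operatorname{Diag}(\hat\sigma_0,\ldots,\hat\sigma_p)$ and $\hat\Sigma=\hat S\hat R\hat S$.

\subsection{The penalised regression loss}

Let $\F=\{1,\ldots,p\}$. For a positive definite matrix $M$ indexed by $0,\ldots,p$ and a set $B\subseteq\F$, write
\[
T_B(M)=M_{BB}^{-1}M_{B0}
\]
for the coefficients of the regression of variable $0$ on the variables in $B$. The map $T_B$ is smooth, and $T_B(\Sigma)=\beta_B$ whenever $B\supseteq\A$.

Put $H=\hat\Sigma_{\F\F}$ and $g=\hat\Sigma_{\F0}$. The GR-ALasso estimator $\hat\beta$ minimises
\[
L(b)=n\big(\hat\Sigma_{00}-2b^\top g+b^\top Hb\big)+\lambda\sum_{j=1}^p\omega_j|b_j|,
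\qquad \omega_j=\frac1{|\tilde\beta_j|},\qquad \tilde\beta=H^{-1}g.
\]
This is objective (4) of \cite{su} with the square expanded, and with the weights used in the proof there. If $\tilde\beta_j=0$, then $\omega_j=\infty$, with the convention $\infty\cdot0=0$. The selected set is $\hat\A=\{j:\hat\beta_j\neq0\}$.

\subsection{Theoretical properties}

The assumptions are those of \cite{su}, where fixed dimension and nonsingularity are implicit.
\begin{itemize}
\item A1: The rows of $Z$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ fixed and positive definite.
\item A2: $\lambda\to\infty$ and $\lambda/\sqrt n\to0$ as $n\to\infty$.
\end{itemize}

Let $\bar\Sigma=Z^\top Z/n$, with correlation matrix $\bar R$ and scales $\bar\sigma_j=\|z^j\|/\sqrt n$. Then $\bar\beta=T_\A(\bar\Sigma)$ is the least squares estimator on the true model. Define the scale ratios $\tau_j=\hat\sigma_j/\bar\sigma_j$. Let $h(t)=\psi(t)-(t^2-1)/2$, and let $\Gamma$ be the covariance matrix of the vector $\eta_i$ with components
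\[
\eta_{ij}=\beta_j\{h(y_i/\sigma_0)-h(x_{ij}/\sigma_j)\},\qquad j\in\A .
\]

\begin{theorem}
\label{main}
Under A1 and A2, the minimiser $\hat\beta$ is unique with probability tending to one, and it has the following properties.
\begin{enumerate}
\item Asymptotic normality:
\[
\sqrt n\,(\hat\beta_\A-\beta_\A)\overset{d}{\to}N\big(0,\ \sigma_\varepsilon^2\Sigma_{\A\A}^{-1}+\Gamma\big).
\]
\item Selection consistency: $P(\hat\A=\A)\to1$.
\item Reduction to least squares: for $j\in\A$,
\begin{equation}
\hat\beta_j=\frac{\tau_0}{\tau_j}\,\bar\beta_j+O_p\Big(\frac{\lambda+\log n}{n}\Big).
\label{reduce}
\end{equation}
\end{enumerate}
Parts 2 and 3 remain true if $Q_n$ is replaced by any consistent scale estimators.
\end{theorem}

Let $\rho$ be the vector of entries of $R$ below the diagonal. The covariance stated in \cite{su} is
\begin{equation}
\nabla\beta_\A\,\I^{-1}(\rho)\,\nabla\beta_\A^\top .
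\label{printed}
\end{equation}
Here $\I(\rho)$ is the Fisher information in the model $N(0,R)$, and $\nabla\beta_\A$ consists of the rows in $\A$ of the Jacobian of $\rho\mapsto T_\F(SRS)$ at fixed $S$. This formula becomes correct after three changes: remove the scale errors, use the information that allows for unknown scales, and differentiate the coefficients of the active submodel.

\begin{corollary}
\label{cor}
Assume A1 and A2, and use any consistent scale estimators. Put
\[
\beta_j^*=\frac{\sigma_0\hat\sigma_j}{\hat\sigma_0\sigma_j}\,\hat\beta_j,
\]
so that $\beta^*=\hat\beta$ when the true scales are used. Let $J$ be the Jacobian of $\rho\mapsto T_\A(SRS)$ at fixed $S$. Let $\I_*^{-1}(\rho)$ be the $\rho$ block of the inverse Fisher information in the model $N(0,SRS)$ with both $\rho$ and $S$ unknown. Then
\[
\sqrt n\,(\beta^*_\A-\beta_\A)\overset{d}{\to}N\big(0,\ J\,\I_*^{-1}(\rho)\,J^\top\big).
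\]
\end{corollary}

Theorem~\ref{main} and Corollary~\ref{cor} are proved in Appendices A1 and A2.

\section{Counterexamples to the original covariance}
\label{counter}

\subsection{A single predictor: $p=1$}

Let $y$ and $x$ have unit variances and correlation $\rho$, with $0<|\rho|<1$. Then $\beta=\rho$ and $\nabla\beta=1$. The variables $(y\pm x)/\sqrt2$ are independent with variances $1\pm\rho$, so
\[
\I(\rho)=\frac1{2(1+\rho)^2}+\frac1{2(1-\rho)^2}=\frac{1+\rho^2}{(1-\rho^2)^2}.
\]
Formula \eqref{printed} gives the first term of
\[
\frac{(1-\rho^2)^2}{1+\rho^2}\;<\;(1-\rho^2)^2\;<\;1-\rho^2+\Gamma,
\]
whereas by Theorem~\ref{main} the limiting variance is the last. The middle term is $\I_*^{-1}(\rho)$, the familiar limiting variance of the Pearson correlation. Thus \eqref{printed} fails even if $\I$ is read as $\I_*$. At $\rho=1/2$ the three values are $0.45$, $0.5625$ and at least $0.75$.

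The second gap arises where the proof in \cite{su} uses Slutsky's theorem to replace $\hat\sigma_0/\hat\sigma_j$ by $\sigma_0/\sigma_j$. Their difference has order $n^{-1/2}$ and multiplies a nonzero coefficient, so it contributes to the limit. The scales likewise contribute to the influence function of such covariance estimators, as in Louvet et al.\ \cite{louvet}.

\subsection{A correlated inactive predictor: $p=2$}

Formula \eqref{printed} can also be too large. Take unit variances, a correlation $\kappa\ne0$ between the two predictors, and $\beta=(t,0)^\top$ with $t\neq0$ small. The limiting variance in Theorem~\ref{main} is $1+O(t^2)$.

With $\A=\{1\}$ held fixed, \eqref{printed} is continuous in $t$, so we evaluate it at $t=0$. There the derivative of $T_\F(R)$ is $R_{\F\F}^{-1}$ with respect to $R_{\F0}$, and zero with respect to $\kappa$. The score for $R_{\F0}$ is $yR_{\F\F}^{-1}x$, with covariance $R_{\F\F}^{-1}$. It is uncorrelated with the scores for $\kappa$ and the scales, since those are even in $y$. With either $\I$ or $\I_*$, formula \eqref{printed} therefore tends to
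\[
\big(R_{\F\F}^{-1}R_{\F\F}R_{\F\F}^{-1}\big)_{11}=\frac1{1-\kappa^2}>1 .
\]
The discrepancy arises because \eqref{printed} is computed from the fit on both predictors, while the GR-ALasso discards the second.

\section*{A1. Proof of Theorem \ref{main}}

Steps 1--3 use nothing about the scale estimators except consistency.

\paragraph{Step 1: the scores are close to the data.}
Let $\xi_{(1)}<\cdots<\xi_{(n)}$ be an ordered standard normal sample. We claim that
\begin{equation}
E\sum_{i=1}^n(\xi_{(i)}-a_i)^2=O(\log n).
\label{scores}
\end{equation}
The log odds $\ell=\log\{\Phi/(1-\Phi)\}$ satisfy $\ell'=\phi/\{\Phi(1-\Phi)\}\ge(2\pi)^{-1/2}$, by the tail bound $\Phi(-|t|)\le e^{-t^2/2}$. Put $m=n+1-i$, so that $\ell(a_i)=\log(i/m)$. The variable $\Phi(\xi_{(i)})$ is $\operatorname{Beta}(i,m)$, so its odds are distributed as the ratio $\gamma_i/\gamma'_m$ of independent standard gamma variables with shapes $i$ and $m$. Hence
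\[
E(\xi_{(i)}-a_i)^2\le2\pi\,E\Big(\log\frac{\gamma_i}{i}-\log\frac{\gamma'_m}{m}\Big)^2\le4\pi(v_i+v_m),
\qquad v_k=E\log^2\frac{\gamma_k}{k}.
\]
Here $v_1=\int_0^\infty e^{-t}\log^2t\,dt<\infty$. For $k\ge2$, the inequality $\log^2t\le t+1/t-2$, which is $s^2\le2\cosh s-2$, gives
\[
v_k\le E\Big(\frac{\gamma_k}{k}+\frac k{\gamma_k}-2\Big)=\frac1{k-1}.
\]
Summing over $i$ proves \eqref{scores}.

\paragraph{Step 2: the GR correlation is close to the Pearson correlation.}
We claim that
\begin{equation}
\hat R=\bar R+O_p(\delta_n),\qquad \delta_n=(\log n)/n .
\label{corr}
\end{equation}
Both matrices are unchanged by rescaling the columns, so for this claim we may take all $\sigma_j=1$. Put $u_j=z^j/\|z^j\|$ and $d_j=\tilde z^j/\|\tilde z^j\|-u_j$. Since $\|z^j\|^2/n\overset{p}{\to}1$, the triangle inequality and \eqref{scores} give
\[
\|d_j\|^2\le\frac{4\|\tilde z^j-z^j\|^2}{\|z^j\|^2}=O_p(\delta_n).
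\]
The scores sum to zero, so
\[
\hat R_{jk}-\bar R_{jk}=(u_j+d_j)^\top(u_k+d_k)-u_j^\top u_k=d_j^\top u_k+d_k^\top u_j+O_p(\delta_n).
\]
Because $u_j$ and $u_j+d_j$ are unit vectors, $d_j^\top u_j=-\|d_j\|^2/2$. For $k\ne j$ write $z^k=R_{jk}z^j+e$, where $e\sim N(0,(1-R_{jk}^2)I_n)$ is independent of $z^j$. As $d_j$ is a function of $z^j$, the conditional law of $d_j^\top e$ given $z^j$ is centred normal with variance at most $\|d_j\|^2$. Therefore
\[
d_j^\top u_k=\frac{-\tfrac12R_{jk}\|z^j\|\,\|d_j\|^2+d_j^\top e}{\|z^k\|}
=O_p\big(\delta_n+\sqrt{\delta_n/n}\,\big)=O_p(\delta_n).
\]
The same bound holds for $d_k^\top u_j$, which proves \eqref{corr}.

\paragraph{Step 3: the minimiser is explicit.}
Let $D=\operatorname{Diag}(\tau_0,\ldots,\tau_p)$, which tends to the identity in probability. By \eqref{corr}, $\hat\Sigma=D\bar\Sigma D+O_p(\delta_n)$. In particular $\hat\Sigma\overset{p}{\to}\Sigma$. The map $T_B$ is Lipschitz near $\Sigma$, and $T_B(D\bar\Sigma D)=\tau_0D_{BB}^{-1}T_B(\bar\Sigma)$. Since also $\bar\Sigma=\Sigma+O_p(n^{-1/2})$, for $B\supseteq\A$ and $j\in B$ we obtain
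\begin{equation}
T_B(\hat\Sigma)_j=\frac{\tau_0}{\tau_j}T_B(\bar\Sigma)_j+O_p(\delta_n)=\frac{\tau_0}{\tau_j}\beta_j+O_p(n^{-1/2}).
\label{fit}
\end{equation}
Taking $B=\F$ shows that $\tilde\beta\overset{p}{\to}\beta$, and that $\tilde\beta_j=O_p(n^{-1/2})$ for $j\notin\A$.

With probability tending to one, $H$ is positive definite and $w=(1/\tilde\beta_j)_{j\in\A}$ is finite. On that event define a candidate $c$ by
\begin{equation}
c_{\A^c}=0,\qquad
c_\A=H_{\A\A}^{-1}\Big(g_\A-\frac{\lambda}{2n}w\Big)=T_\A(\hat\Sigma)+O_p(\lambda/n).
\label{cand}
\end{equation}
By \eqref{fit} and $\lambda/\sqrt n\to0$, both $c_j$ and $\tilde\beta_j$ equal $(\tau_0/\tau_j)\beta_j+O_p(n^{-1/2})$, for every $j\in\F$. Hence
\[
r:=2n(g-Hc)=2nH(\tilde\beta-c)=O_p(\sqrt n).
\]
For $j\in\A$ we have $r_j=\lambda/\tilde\beta_j$ by construction, and $c_j/\tilde\beta_j\overset{p}{\to}1$. For $j\notin\A$ we have $c_j=0$ and $r_j\tilde\beta_j=O_p(1)$, while $\lambda\to\infty$. So, with probability tending to one, $c$ has support $\A$ and
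\[
|r_j|\le\lambda\omega_j,\qquad r_jc_j=\lambda\omega_j|c_j|\qquad\text{for all }j\in\F .
\]
On this event, expanding the quadratic around $c$ gives, for every $b\ne c$,
\[
L(b)-L(c)=n(b-c)^\top H(b-c)+\sum_{j=1}^p\big(\lambda\omega_j|b_j|-r_jb_j\big)>0 .
\]
Thus $\hat\beta=c$ is the unique minimiser, which proves part 2. Part 3 follows from \eqref{cand} and the first equality in \eqref{fit} with $B=\A$.

\paragraph{Step 4: the limit law.}
We have $\bar\sigma_j/\sigma_j=1+(2n)^{-1}\sum_i(z_{ij}^2/\sigma_j^2-1)+O_p(1/n)$. Together with \eqref{qn} and \eqref{model}, this gives
\begin{equation}
\begin{aligned}
\tau_j-1&=\frac1n\sum_{i=1}^nh(z_{ij}/\sigma_j)+o_p(n^{-1/2}),\\
\bar\beta-\beta_\A&=\bar\Sigma_{\A\A}^{-1}\,\frac1n\sum_{i=1}^nx_{i\A}\varepsilon_i
=\frac1n\sum_{i=1}^n\Sigma_{\A\A}^{-1}x_{i\A}\varepsilon_i+o_p(n^{-1/2}).
\end{aligned}
\label{lin}
\end{equation}
The remainder in \eqref{reduce} is $o_p(n^{-1/2})$ by A2, so
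\[
\sqrt n\,(\hat\beta_\A-\beta_\A)=\frac1{\sqrt n}\sum_{i=1}^n\big(\Sigma_{\A\A}^{-1}x_{i\A}\varepsilon_i+\eta_i\big)+o_p(1).
\]
The summands are independent, identically distributed and centred, and their two terms have covariances $\sigma_\varepsilon^2\Sigma_{\A\A}^{-1}$ and $\Gamma$. By the central limit theorem, it remains to show that these two terms are uncorrelated.

Let $U$ be a uniformly distributed $n\times n$ orthogonal matrix, independent of $Z$. Then $UZ$ has the same law as $Z$ and the same Gram matrix. Given $Z$, the direction of its $j$-th column is uniform on the sphere. Hence, for each $j$, the direction $u_j=z^j/\|z^j\|$ is independent of $Z^\top Z$. It follows that $\tau_j=\sqrt n\,Q_n(u_j)$ is independent of $\bar\beta$. Independence passes to the joint normal limit of $\sqrt n(\tau_j-1)$ and $\sqrt n(\bar\beta-\beta_\A)$. By \eqref{lin}, each $h(z_{ij}/\sigma_j)$ is therefore uncorrelated with $\Sigma_{\A\A}^{-1}x_{i\A}\varepsilon_i$. By linearity, so is $\eta_i$. This proves part 1. \qed

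\section*{A2. Proof of Corollary \ref{cor}}

By \eqref{reduce} and A2, for $j\in\A$,
\[
\beta_j^*=\frac{\sigma_0\bar\sigma_j}{\bar\sigma_0\sigma_j}\,\bar\beta_j+o_p(n^{-1/2})=T_\A(S\bar RS)_j+o_p(n^{-1/2}).
\]
The matrix $\bar\Sigma$ is the maximum likelihood estimator in the regular exponential family $N(0,\Sigma)$. The vector $\bar\rho$ of entries of $\bar R$ below the diagonal therefore satisfies $\sqrt n(\bar\rho-\rho)\overset{d}{\to}N(0,\I_*^{-1}(\rho))$. The delta method completes the proof. \qed

\section*{A3. Supplementary proof of the $Q_n$ expansion}

We prove \eqref{qn} by the standard combination of Hoeffding's projection \cite{hoeffding} and Ghosh's inversion argument \cite{ghosh}. Let $G_n$ be the empirical distribution function of the $\binom n2$ distances $|\xi_i-\xi_l|$. For $t>0$ put
\[
G(t)=EG_n(t)=2\Phi(t/\sqrt2)-1,\qquad f_t(x)=\Phi(x+t)-\Phi(x-t)-G(t).
\]
Then $G(q)=1/4$, $Ef_t(\xi_1)=0$ and $\psi=-2f_q/\{qG'(q)\}$. The variables
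\[
1\{|\xi_i-\xi_l|\le t\}-G(t)-f_t(\xi_i)-f_t(\xi_l),\qquad i<l,
\]
are uniformly bounded and have conditional mean zero given either argument. They are thus uncorrelated, and their average is $O_p(1/n)$.

Fix $s\in\mathbb R$ and take $t=t_n=q(1+s/\sqrt n)$. Since $f_{t_n}\to f_q$ uniformly, Chebyshev's inequality gives $n^{-1/2}\sum_i(f_{t_n}-f_q)(\xi_i)=o_p(1)$. As $K/\binom n2=1/4+O(1/n)$, we obtain
\[
\sqrt n\,\Big\{G_n(t_n)-K\big/\tbinom n2\Big\}=qG'(q)\,(s-W_n)+o_p(1),
\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(\xi_i).
\]
The left side is nonnegative exactly when $V_n:=\sqrt n\{Q_n(\xi)-1\}\le s$.

Fix $C,\delta>0$ and a finite grid of mesh $\delta$ covering $[-C-2\delta,C+2\delta]$. With probability tending to one, at every grid point $s$, the inequality $W_n\le s-\delta$ implies $V_n\le s$, and $W_n\ge s+\delta$ implies $V_n>s$. On this event, $|W_n|\le C$ implies $|V_n-W_n|\le2\delta$. Since $W_n=O_p(1)$ and $C,\delta$ are arbitrary, $V_n-W_n=o_p(1)$, which is \eqref{qn}. \qed

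\end{document}
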